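\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}
\usepackage{tikz}

\newenvironment{Proof}
{\par\noindent{\bf Proof.}}
{\hfill$\scriptstyle\blacksquare$\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newcommand{\defemph}[1]{\textbf{#1}}

\begin{document}

\title{Random social networks with many products are paradoxical}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A social network is vulnerable if, in some equilibrium, offering one more product to one player inevitably makes every player worse off. Apt, Markakis and Simon asked whether such networks exist, and Raskin and Nikitenkov constructed one.

We determine, up to a constant factor, how many products make a random network vulnerable. Take an Erd\H{o}s--R\'enyi graph with $n$ players and average degree $d$, where $C\log n\leqslant d\leqslant n/2$. Choose independently the weights from $(0,1)$, the prices from $(0,d)$, and the available products by fair coin tosses. With at least $Cd\log n$ products the network is vulnerable with high probability, and every player loses almost all of his payoff. With at most $\frac1{20}d\log n$ products it is, with high probability, not vulnerable.

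With $Cd\log n$ products the other three paradoxes of Apt, Markakis and Simon occur as well. For the two that withdraw a product, we assume that the deprived player starts from using no product.
\end{abstract}

\section{Introduction}

A new option can harm all the players of a game, even though each of them acts rationally. Once such a paradox of choice has been discovered, one wants to know whether it needs a carefully built example or is present in most games of the given kind.

For Braess's paradox in road networks the answer is known. Valiant and Roughgarden \cite{VR} proved that it occurs in almost all sufficiently dense random graphs, for a suitable amount of traffic. Their result was extended to sparse random graphs by Chung and Young \cite{CY} and to expanders by Chung, Young and Zhao \cite{CYZ}.

We study the same question for the social network games of Simon and Apt \cite{SA}, where a player gains from using the same product as his friends. Apt, Markakis and Simon \cite{AMS} described four paradoxes in these games. They left open the existence of vulnerable networks, in which one new product offered to one player lowers all payoffs, whatever the order of the subsequent moves. Apt and Simon \cite{AS} found an example for games with obligatory choice. Raskin and Nikitenkov \cite{RN} solved the original problem with a construction that they called a cascade, and also built a ``very bad'' network with all four paradoxes. All these examples are specially designed. The spread of a single behaviour in random graphs is well studied \cite{Watts,Lelarge}, but we know of no earlier result on these paradoxes in random networks.

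In this paper we prove that a random network with enough products is very bad with high probability. The graph, the weights, the prices and the sets of available products are all random. We choose only what the definitions ask us to choose: the initial equilibrium and the product to be offered or withdrawn. For vulnerability our bound on the number of products is tight up to a constant factor. The paradox appears at the same order of magnitude at which it first becomes possible for all players to have positive payoffs.

The proof has two parts. We show that the random network contains every design of a certain kind, made of small edge-disjoint trees, even if the design involves all the players. Then we build a new cascade of this kind. It cannot use the dense system of ``emotional'' edges that lowers the payoffs in \cite{RN}. It also keeps all payoffs positive at all times, because a player with a negative payoff could try an unplanned cheap product and attract his friends to it.

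\section{Basic definitions}

\subsection{Social network}

A \defemph{social network} has a set of players $V=\{1,\dots,n\}$ and a finite set of \defemph{products}. The \defemph{weight} $\omega_{ij}\geqslant0$ is the utility that $i$ receives from using the same product as $j$. Each product $t$ has a \defemph{price} $\theta(i,t)>0$ for the player $i$, and is either \defemph{available} to him or not.

\begin{Def}
An \defemph{expansion} of a network makes one more product available to one player. A \defemph{contraction} makes one product unavailable to one player. Neither changes the weights or the prices.
\end{Def}

\subsection{The game on a social network}

In a \defemph{position} $s$ each player $i$ either uses an available product $s_i$ or \defemph{refuses} to use any. Refusal pays $0$, and a product pays
\[
u_i(s)=\sum_{j\neq i:\ s_j=s_i}\omega_{ij}-\theta(i,s_i).
\]

\begin{Def}
An \defemph{improvement} is a change of strategy by one player that strictly increases his payoff; it need not be a best response. An \defemph{equilibrium} is a position with no improvements. An \defemph{improvement path} is a sequence of improvements that is infinite or ends in an equilibrium.
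\end{Def}

\subsection{Random network}

\begin{Def}
Put $d=np$. The \defemph{random network} $R(n,p,q)$ has $n$ players and $q$ products, and is obtained by the following independent choices.
\begin{enumerate}
\item Any two players are \defemph{friends} (joined by an edge) with probability $p$.
\item For friends $i,j$ each of $\omega_{ij}$ and $\omega_{ji}$ is uniform in $(0,1)$. Other weights are zero.
\item Each price $\theta(i,t)$ is uniform in $(0,d)$.
\item Each product is available to each player with probability $1/2$.
\end{enumerate}
\end{Def}

We write \defemph{w.h.p.} for ``with probability tending to $1$ as $n\to\infty$''. Logarithms are natural. If $d\geqslant C\log n$ with $C$ large, then by the Chernoff bound w.h.p.\ every player $i$ satisfies
\begin{equation}\label{typical}
\deg i\leqslant 2d,\qquad \sum_j\omega_{ij}\leqslant0.6d,\qquad \sum_j\omega_{ji}\leqslant0.6d .
\end{equation}
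After dividing all payoffs by $d$, the incoming weights of a player sum to at most $1$ and the prices are uniform in $(0,1)$. This is the normalisation of \cite{SA,AMS}, with the random thresholds of Kempe, Kleinberg and Tardos \cite{KKT}.

\section{Paradoxes in random social networks}

We use the terminology of \cite{RN}. Write $s'<s$ if $u_i(s')<u_i(s)$ for all $i$.

\begin{Def}
A network is \defemph{vulnerable} if it has an equilibrium $s$ and an expansion in which every improvement path from $s$ ends in a position $s'<s$ that is an equilibrium of both networks. It is \defemph{fragile} if it has an equilibrium $s$ and an expansion in which every improvement path from $s$ is infinite.
\end{Def}

\begin{Def}
A network is \defemph{ineffective} if it has an equilibrium $s$ and a contraction in which every improvement path from $s$ ends in a position $s'>s$ that is an equilibrium of both networks. It is \defemph{unsafe} if it has an equilibrium $s$ and a contraction in which every improvement path from $s$ is infinite.
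\end{Def}

If a contraction removes the product that a player is using, we let him start from refusal. In \cite{AMS} he may instead start from any remaining product, however unprofitable, and we do not treat that variant. This convention has no bearing on vulnerable and fragile networks.

\begin{Theorem}\label{main}
For every $\varepsilon\in(0,1/5)$ there is a constant $C$ such that the following holds whenever $C\log n\leqslant d\leqslant n/2$.
\begin{enumerate}
\item If $q\geqslant Cd\log n$, then w.h.p.\ $R(n,p,q)$ is vulnerable, fragile, ineffective and unsafe (the last two under the convention above). In the first paradox every payoff falls from at least $1/5$ to less than $\varepsilon$. In the third, every payoff rises from less than $\varepsilon$ to at least $1/5$.
\item If $q\leqslant\frac1{20}d\log n$, then w.h.p.\ $R(n,p,q)$ is neither vulnerable nor ineffective.
\end{enumerate}
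\end{Theorem}

For example, when $d=C\log n$ the paradoxes need only $O(\log^2n)$ products. The theorem does not say that a typical equilibrium is paradoxical, and it gives no lower bound for fragile and unsafe networks.

The first part is proved in Sections \ref{plans}--\ref{four}, and the second in Section \ref{few}.

\section{Plans}\label{plans}

A plan is a design of a network in which many connections are left unspecified. This freedom will allow us to find it in the random network. Throughout the paper $L=1000$.

\subsection{Seats, links and clubs}

Each of the $n$ players of a plan owns at most three \defemph{seats}. A seat stands for a product that its owner might use. It has a nominal price in $(0,1)$ and is \defemph{open} or \defemph{closed}. Seats are joined by \defemph{links}. A link has two nominal weights, one received by each end. A connected component of the graph of seats and links is a \defemph{club}. The links are created in the following order.
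\begin{enumerate}
\item The \defemph{chain} is a sequence of at most $0.9n$ distinct players. Every two consecutive ones are joined by a link with prescribed seats and weights. No seat carries two chain links.
\item Then there are at most $L$ \defemph{rounds}. A round prescribes two disjoint sets of seats, \defemph{guests} and \defemph{hosts}, and the weights that a guest and a host receive. There are at least $n/L$ hosts, and at least as many hosts as guests. Each guest is linked to one host, different guests to different hosts.
\end{enumerate}
Which guest gets which host is not prescribed. A choice of these links in all rounds is a \defemph{wiring}.

\begin{Def}
These data form a \defemph{plan} if in every wiring
\begin{itemize}
\item[(P1)] each final club has between $2$ and $L$ seats;
\item[(P2)] when a round with more than one guest begins, all its guests and hosts lie in different clubs.
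\end{itemize}
\end{Def}

A wiring is \defemph{proper} if each club is a tree whose seats have different owners. A proper wiring defines the \defemph{nominal game}. In it a player refuses or occupies one of his open seats. A seat pays the sum of the weights it receives from adjacent occupied seats, minus its price.

For the rest of this section fix $\eta>0$ with $1/\eta$ an integer, and for each $n$ a plan whose nominal weights lie in $[\eta,1-\eta]$. Assume that
\[
C\log n\leqslant d\leqslant n/2,\qquad q\geqslant Cd\log n,
\]
where $C$ is large enough in terms of $\eta$. The constants $c_1,c_2,c_3>0$ below depend only on $\eta$.

\subsection{Finding the clubs}

A \defemph{drawing} of the plan is a proper wiring together with a bijection from the players of the plan to $V$, such that each club becomes an induced tree of the friendship graph, different links become different edges, and the weights of these edges are within $\eta$ of the nominal ones.

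We need many drawings, spread evenly over the graph. We obtain them by letting each seat choose a few random partners. This device goes back to Walkup \cite{Walkup}, and was used for a similar purpose in \cite{PSSS}.

\begin{lemma}\label{draw}
\emph{(on drawings)}
There is an integer $\Delta\geqslant c_1d$ with the following property. W.h.p.\ the weighted friendship graph admits a probability distribution on drawings under which every set $F$ of edges consists of links with probability at most $\Delta^{-|F|}$.
\end{lemma}

\begin{Proof}
Put $\delta=L^{-8}$, $\sigma=2^{-L^2}\eta^2p$ and $D=\lceil\delta\sigma n/2\rceil$. We describe a randomised procedure. To \emph{inspect} a pair of vertices is to look at whether it is an edge, and at its weights.

\emph{Tests and turns.} Consider a possible link between two seats whose current clubs occupy the vertex sets $A$ and $B$. It is \emph{eligible} if $A\cap B=\emptyset$ and no pair between $A$ and $B$ has been inspected. A \emph{test} of an ineligible link fails. A test of an eligible link inspects all pairs between $A$ and $B$. It succeeds if the only edge among them joins the owners of the two seats, its weights are within $\eta$ of the nominal ones, and an independent coin shows heads. The first two conditions have probability $p(2\eta)^2(1-p)^{|A||B|-1}\geqslant\sigma$. We bias the coin so that the probability of success, given the past, is exactly $\sigma$.

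A \emph{turn} of a seat consists of $\lceil\delta n\rceil$ tests, each with a target drawn independently and uniformly from a given set. If fewer than $D$ tests succeed, we abort. Otherwise we \emph{mark} $10$ of the first $D$ successes, chosen uniformly at random.

\emph{The procedure.} Place the first player of the chain at any vertex. Given the place of a player of the chain, the seat leading to his successor takes a turn, with the unused vertices as targets. One of the marked edges determines the place of the successor. After the chain is complete, place the other players on the remaining vertices arbitrarily.

In a round with one guest, the guest takes a turn with the hosts as targets, and one marked edge becomes the link. In a round with several guests, first add dummy guests so that both sides have the same size $m$. A test involving a dummy is always eligible, inspects nothing and succeeds with probability $\sigma$. Every guest and every host takes a turn, with the opposite side as targets. Then we choose a perfect matching among the marked pairs and make its non-dummy pairs into links. If there is no such matching, we abort. We also abort as soon as a target has been drawn more than $20\delta n$ times during the chain or during one round.

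By (P2), a club is merged with at most one other club in a round. So by induction the clubs are induced trees. No pair is inspected twice, so the links are different edges. Thus the procedure either aborts or gives a drawing.

\emph{The probability of aborting.} The expected number of draws of a target during the chain or one round is at most $9\lceil\delta n\rceil$. By the Chernoff bound, w.h.p.\ the limit $20\delta n$ is never exceeded.

In each of these at most $L+1$ stages, the clubs containing a given vertex have at most $3L$ seats. Each seat takes part in at most $22\delta n$ tests, and each test inspects at most $L$ pairs at the vertex. So a vertex is in at most $100L^3\delta n$ inspected pairs. Consequently, at any test at most
\[
3L^2(1+100L^3\delta n)\leqslant\frac{n}{10L}
\]
targets are ineligible, which is at most a tenth of all targets. Each test therefore succeeds with conditional probability at least $0.9\sigma$. For large $C$ a turn has fewer than $D$ successes with probability at most $n^{-2}$, and there are $O(n)$ turns.

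Suppose a round has no perfect matching. By Hall's theorem, for some $k\leqslant(m+1)/2$ there are $k$ seats on one side whose marked targets all lie in a set of size $k-1$. The target of a success is uniform among the eligible ones, and the indices to be marked can be chosen in advance. So this event has probability at most
\[
2\sum_k\binom mk\binom m{k-1}\Bigl(\frac{k-1}{0.9m}\Bigr)^{10k}
\leqslant2\sum_k\Bigl(22\Bigl(\frac{k-1}m\Bigr)^8\Bigr)^k=o(1).
\]
The last step holds because each term tends to zero and is at most $10^{-k}$.

\emph{The distribution.} We have shown that the procedure aborts with probability $o(1)$. Hence w.h.p.\ the weighted graph is such that the procedure, run on this graph, gives a drawing with probability at least $1/2$. Fix such a graph. An edge succeeds in at most one test. Given the tests of a turn and everything before them, any $j$ of its successes are all marked with probability at most $(10/D)^j$. So all edges of $F$ are marked with probability at most $(10/D)^{|F|}$. Conditioning on not aborting at most doubles this bound, and we can take $\Delta=\lfloor D/20\rfloor$.
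\end{Proof}

\subsection{Finding the products}

Now fix a friendship graph with all degrees at most $2d$. Only prices and availability remain random.

A \defemph{label} is one of the intervals $((j-1)\eta,j\eta]$, $1\leqslant j\leqslant1/\eta$, together with the word ``available'' or ``unavailable''. A \defemph{pattern} $T$ is an induced tree with $2\leqslant|T|\leqslant L$ vertices and a label at each vertex. Its \defemph{root} is its smallest vertex. A product \defemph{fits} $T$ if its price and availability agree with the label at every vertex of $T$.

\begin{lemma}\label{prod}
\emph{(on products)}
One can define, for each product $t$, a random family $\mathcal F_t$ of patterns that $t$ fits, so that:
\begin{enumerate}
\item the patterns of $\mathcal F_t$ are disjoint, and no edge joins two of them;
\item if a player $x$ is in none of them and has $j$ friends in them, then $\theta(x,t)>j$ or $t$ is unavailable to $x$;
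\item under a suitable coupling, $\bigcup_t\mathcal F_t$ w.h.p.\ contains a random set that includes each pattern $T$ independently with probability $1-\exp(-c_2qd^{-|T|})$.
\end{enumerate}
\end{lemma}

\begin{Proof}
We treat the products independently. For a product $t$, put $\theta^*(x)=\infty$ if $t$ is unavailable to $x$ and $\theta(x,t)>1$, and $\theta^*(x)=\theta(x,t)$ otherwise. The $j$-th \emph{probe} of $x$ asks whether $\theta^*(x)\leqslant j$. If so, $x$ is \emph{hit}: we reveal the price and availability of $t$ at $x$ and never probe $x$ again. Since $\theta^*(x)=\infty$ with probability at least $1/3$, each probe hits with conditional probability at most $3/d$.

Put $\beta=1/(4L\cdot6^{L+2})$. For $r=1,\dots,n$ in turn we perform a \emph{trial}. With probability $\beta$ we probe $r$, unless it has already been hit. Every vertex hit in this trial joins a queue. We take vertices from the queue one at a time, at most $L$ in all, and for each of them probe all its friends that have not been hit.

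A vertex is \emph{spoiled} if it has been probed or has a friend that has been hit. A pattern $T$ is \emph{fresh} if none of its vertices is spoiled when the trial of its root begins. This trial \emph{yields} $T$ if $T$ is fresh, the vertices hit in the trial are exactly those of $T$, and $t$ fits $T$. A trial yields at most one pattern. Let $\mathcal F_t$ consist of the yielded patterns.

The first property follows from freshness. For the second, let $j\geqslant1$ and take the last yielded pattern containing a friend of $x$. The vertex $x$ was hit neither before that trial nor during it. So it has survived a probe from each of its $j$ friends, and $\theta^*(x)>j$.

For the third property we need two estimates. First, let $T$ be fresh. Its vertices have never been probed and their friends have not been hit. The trial yields $T$ if the root is probed, $t$ fits $T$, and each of the at most $2Ld$ friends outside $T$ would survive its next $L$ probes. Given the past, these events are independent. So $T$ is yielded with conditional probability at least
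\[
\beta\Bigl(\frac\eta{2d}\Bigr)^{|T|}\Bigl(1-\frac3d\Bigr)^{2L^2d}\geqslant c_3d^{-|T|}=:\pi_T .
\]

Second, say that the starting vertex of a trial is hit at depth $0$, and that a probe from a vertex of depth $j$ hits at depth $j+1$. By induction, a given vertex is hit at depth $j$ with probability at most $(3\beta/d)6^j$. Depths do not exceed $L$, so it is ever hit with probability at most $6^{L+1}\beta/d$. It is ever spoiled with probability at most $\beta+2\cdot6^{L+1}\beta\leqslant1/(4L)$. Thus a pattern is fresh for a given product with probability at least $3/4$. There are $O(n^L)$ patterns, so by the Chernoff bound w.h.p.\ each of them is fresh for at least $q/2$ products.

The coupling is a version of the soft local times of Popov and Teixeira \cite{PT}. Give each pattern an independent \emph{budget}, exponentially distributed with mean $1$. Go through all trials of all products. Before a trial of $r$, run a clock for one unit of time. While it runs, each fresh pattern $T$ with root $r$ and positive budget spends its budget at rate $\pi_T$. Stop the clock early if a budget runs out. By lack of memory, the budget of $T$ runs out in this run with conditional probability at most $\pi_T$. By the first estimate we can therefore generate the trial, with its correct conditional law, so that it yields $T$ whenever the budget of $T$ has just run out.

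A vertex is the root of $O(d^{v-1})$ patterns with $v$ vertices, so each run is stopped early with conditional probability $O(1/d)$. Hence w.h.p., for every $r$, at most $q/4$ of its $q$ runs are stopped early. Together with the second estimate, this shows that w.h.p.\ every pattern whose budget never ran out has spent at least $q\pi_T/4$. So all patterns with initial budget at most $q\pi_T/4$ have been yielded. They form the required random set, with $c_2=c_3/4$.
\end{Proof}

\subsection{Realisation of a plan}

We combine the two lemmas by the following theorem of Frankston, Kahn, Narayanan and Park \cite[Theorem 1.6 and Remark 2.2]{FKNP}.

\begin{quote}
There is an absolute constant $K$ with this property. Let $\mathcal S$ be a random subset of a finite set $\Omega$, with $|\mathcal S|\leqslant\ell$ and $\Pr(F\subseteq\mathcal S)\leqslant\kappa^{|F|}$ for all $F\subseteq\Omega$. Select each element of $\Omega$ independently with probability $\min(1,K\kappa\log\ell)$. Then, with probability tending to $1$ as $\ell\to\infty$, the selected set contains a possible value of $\mathcal S$.
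\end{quote}

\begin{Theorem}\label{real}
\emph{(on realising plans)}
Under the assumptions of this section, w.h.p.\ $R(n,p,q)$ has a drawing of the plan and an assignment of products to its clubs with the following properties.
\begin{enumerate}
\item Different seats of a player get different products. The product of a seat is available to its owner exactly when the seat is open.
\item Suppose each player refuses or uses the product of one of his seats, open or closed. Then the product of any seat would pay its owner the nominal payoff of that seat, with an error of at most $L\eta$. Any other available product would give him a negative payoff.
\end{enumerate}
\end{Theorem}

\begin{Proof}
Fix a weighted graph satisfying \eqref{typical} and Lemma \ref{draw}. Label each seat of a random drawing by the interval containing its nominal price, and as available exactly when it is open. The clubs become a random set of at most $3n$ edge-disjoint patterns. By Lemma \ref{draw}, given distinct patterns $T_1,\dots,T_k$ all belong to this set with probability at most $\prod_i\Delta^{1-|T_i|}$.

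Let $\Omega$ contain $\Delta^{L+1-|T|}$ copies of each pattern $T$, and let $\mathcal S$ contain an independent uniformly random copy of each club. The quoted theorem applies with $\kappa=\Delta^{-L}$ and $\ell=3n$. The selection probability is less than $1/2$, so some copy of $T$ is selected with probability at most
\[
1-\exp\bigl(-2K\Delta^{1-|T|}\log 3n\bigr)\leqslant1-\exp\bigl(-c_2qd^{-|T|}\bigr).
\]
Here we used $\Delta\geqslant c_1d$ and $q\geqslant Cd\log n$. By Lemma \ref{prod}, w.h.p.\ there is a drawing each of whose clubs lies in some $\mathcal F_t$. Assign such a product $t$ to each club.

Clubs with the same product are disjoint, which gives the first property. They are also induced and not adjacent to each other. So the owner of a seat receives utility for its product only along the links of this seat. There are fewer than $L$ such links, and each weight and the price are within $\eta$ of the nominal ones.

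Finally, let $t$ be available to $x$ and not assigned to any of his seats. If $x$ lies in a pattern of $\mathcal F_t$, then none of his friends uses $t$. Otherwise, by Lemma \ref{prod}, $\theta(x,t)$ exceeds the number of his friends who use $t$. In both cases $t$ would give him a negative payoff.
\end{Proof}

\section{A cascade made of trees}\label{cascade}

We now describe the plan of a vulnerable network. From \cite{RN} we take two ideas, with their names: pairs of ``spirits'' that support each other forever, and ``ranks'' of ``humans'' who switch one after another.

The losses arise in a different way. Half of the players of the first rank are drawn into new clubs at a profit. The second rank then joins them there, so that they will never be left alone. Only after that does the third rank take away the players who drew them in.

Fix $0<\gamma\leqslant1/100$.

\subsection{Types of players}

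Write $n=7N+2+e$ with $N$ odd and $0\leqslant e\leqslant13$. There are $N+1$ \defemph{spirits} and $e$ \defemph{extras}, each with one seat. The other $M=6N+1$ players are \defemph{humans}, and they form the chain $z_1,\dots,z_M$.

The chain is cut into three consecutive \defemph{ranks} of lengths $2N$, $2N$ and $2N+1$. Let $X_j$ be the set of odd-numbered players of rank $j$, and $Y_j$ the set of even-numbered ones. Thus $|X_3|=N+1$, and the other five sets have size $N$.

Each human has an \defemph{old} and a \defemph{new} seat. The players of $X_1$ also have a \defemph{third} seat. The new seat of $z_1$ is closed, and all other seats are open.

\subsection{Types of links}

Each seat is linked to one \defemph{parent}, from which it receives $3/4$. The parent receives $1/2$ from a \defemph{heavy} child and $\gamma/40$ from a \defemph{light} child.

\begin{center}
\begin{tabular}{llll}
\hline
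created in & child (guest) & parent (host) & the child is\\
\hline
the chain & old seat of $z_i$, $i$ even & old seat of $z_{i+1}$ & heavy\\
the chain & new seat of $z_i$, $i$ even & new seat of $z_{i-1}$ & light\\
round 1 & old seats of $X_1$ & old seats of $Y_2$ & heavy\\
round 2 & old seats of $X_2$ & old seats of $Y_3$ & heavy\\
round 3 & old seats of $X_3$ & spirits & heavy\\
round 4 & new seats of $X_1$ & spirits & light\\
round 5 & new seats of $X_2$ & new seats of $Y_1$ & heavy\\
round 6 & new seats of $X_3$ & spirits & light\\
round 7 & third seats of $X_1$ & new seats of $X_3$ & light\\
\hline
\end{tabular}
\end{center}

In rounds 1, 2, 3 and 5 every host gets a guest. Round 8 matches one half of the spirits with the other half. Two matched spirits are parents of each other, and each receives $3/4$.

The remaining rounds have one guest each. Every extra becomes a light child of a spirit. Then every extra, and also the new seat of $z_1$, is linked to an old seat of $X_3$, called its \defemph{lure}. It receives $1/2$ from its lure and gives $\gamma/40$ back.

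A seat receives the weight $\gamma/40$ from at most $15$ links, so these links contribute less than $\gamma/2$ to any payoff.

The \defemph{value} of a seat is $3/4$ minus its price, that is, its payoff when only its parent is occupied. We set the prices by giving the values.

\begin{center}
\begin{tabular}{ll}
\hline
seats & value\\
\hline
old seats of $Y_1$ and of $z_1$ & $1/4$\\
other old seats, spirits, extras & $\gamma$\\
new seats of $Y_1$ & $1/4+\gamma$\\
other new seats & $2\gamma$\\
third seats & $3\gamma$\\
\hline
\end{tabular}
\end{center}

\subsection{General arrangement of the cascade}

The figure shows what hangs from a typical spirit after round 7. Parents are to the left of their children, and thick lines lead to heavy children.

\begin{center}
\begin{tikzpicture}[x=1.5cm,y=1.1cm,
seat/.style={circle,draw,inner sep=1pt,minimum size=8mm},
old/.style={seat,fill=blue!20},
heavy/.style={line width=2pt}]
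\node[seat,fill=gray!20] (s) at (0,1) {spirit};
\node[old] (a1) at (1,2) {$X_3$};
\node[old] (a2) at (2,2) {$Y_3$};
\node[old] (a3) at (3,2) {$X_2$};
\node[old] (a4) at (4,2) {$Y_2$};
\node[old] (a5) at (5,2) {$X_1$};
\node[old,label=right:{old}] (a6) at (6,2) {$Y_1$};
\node[seat] (b1) at (1,1) {$X_1$};
\node[seat] (b2) at (2,1) {$Y_1$};
\node[seat] (b3) at (3,1) {$X_2$};
\node[seat,label=right:{new}] (b4) at (4,1) {$Y_2$};
\node[seat] (c1) at (1,0) {$X_3$};
\node[seat,label=right:{new}] (c2) at (2,0) {$Y_3$};
\node[seat,dashed,label=right:{third}] (c3) at (2,-1) {$X_1$};
\draw[heavy] (s)--(a1)--(a2)--(a3)--(a4)--(a5)--(a6);
\draw[heavy] (b2)--(b3);
\draw (s)--(b1)--(b2) (b3)--(b4) (s)--(c1)--(c2) (c1)--(c3);
\end{tikzpicture}
\end{center}

Because of the ends of the ranks and the unused hosts, some seats of the figure may be skipped or missing, but their order is always the one shown. So before round 8 a club has at most one seat of each of the $14$ kinds. In rounds 1--7 a guest has no parent yet, and no seat of the kind of the hosts can be among its descendants. This gives (P2) for rounds 1--8. After round 8 a club has at most $28$ seats, and at most $27$ more links are added. So the final clubs have at most $28^2<L$ seats, and the cascade is a plan.

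\subsection{Properties of the cascade}

\begin{Def}
A position of a nominal game is \defemph{clear} if every occupied seat pays at least $\gamma$, and every change of strategy by one player changes his payoff by at least $\gamma/2$.
\end{Def}

Fix a proper wiring of the cascade and open the new seat of $z_1$. Call a player of $X_1$ \defemph{ready} if the parent of his third seat is occupied and, in the case of $z_1$, the lure of his new seat is vacant. For $0\leqslant k\leqslant M$, a \defemph{$k$-position} is a position in which
\begin{itemize}
\item the spirits and extras are seated, and $z_{k+1},\dots,z_M$ are in their old seats;
\item $z_1,\dots,z_k$ are in their new seats, except that ready players may be in their third seats.
\end{itemize}
Note that nobody is ready while $k\leqslant4N$.

\begin{lemma}\label{moves}
\emph{(on moves in the cascade)}
Every $k$-position is clear. Its improvements are exactly the move of $z_{k+1}$ to his new seat (if $k<M$) and the moves of ready players from their new seats to their third seats.
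\end{lemma}

\begin{Proof}
Spirits and extras have occupied parents and no other seats. A third seat pays $3\gamma$ if its parent is occupied, and less than $-1/2$ otherwise. Observe also that the parent of an old seat belongs to a spirit or to a later human, and its heavy child belongs to an earlier human.

Let $i>k$. The parent of the old seat of $z_i$ is occupied, so this seat pays at least its value. The parent of his third seat, if he has one, is vacant. It remains to compare the old and the new seat.
\begin{itemize}
\item If $i>k+1$ is even, no neighbour of the new seat is occupied, and it pays less than $0$.
\item If $i>k+1$ is odd, the old seat has an occupied heavy child and pays more than $1/2$. The new seat pays at most $2.5\gamma$.
\item If $i=k+1=1$, the old seat pays $1/4$. The new one pays $1/2+2\gamma$, thanks to its lure.
\item If $i=k+1$ and $z_i\in Y_1$, the old seat pays $1/4$ and the new one $1/4+\gamma$.
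\item In the other cases with $i=k+1$, the heavy child of the old seat is vacant, so this seat pays at most $1.5\gamma$. The parent of the new seat is occupied, so it pays at least $2\gamma$.
\end{itemize}

Now let $i\leqslant k$.
\begin{itemize}
\item Suppose $i\neq1$ and $z_i\notin Y_1$. The old seat pays at most $1.5\gamma$. The parent of the new seat is occupied, so it pays between $2\gamma$ and $2.5\gamma$. A third seat is better than the new one exactly when the player is ready.
\item Suppose $z_i\in Y_1$. If $k\leqslant4N$, the new seat pays at least $1/4+\gamma$ and the old one at most $1/4$. If $k>4N$, the heavy child of the new seat is occupied, so this seat pays at least $1/2-(1/2-\gamma)=\gamma$. The old seat has lost its parent and pays $-1/2$.
\item Suppose $i=1$. While the lure is occupied, the new seat pays more than $1/2$ and the other two at most $1/4$. If the lure is vacant, then $k>4N$, and the old seat has lost its parent and pays $-1/2$. The new and third seats then compare as in the first case.
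\end{itemize}
All these comparisons have a margin of at least $\gamma/2$.
\end{Proof}

\begin{lemma}\label{ends}
\emph{(on the two equilibria)}
Every improvement path from the $0$-position passes only through clear positions and ends in the same equilibrium, in which the new seat of $z_1$ is vacant. Every payoff is at least $1/4$ at the start and at most $3\gamma$ at the end. If the new seat of $z_1$ is closed, the $0$-position is an equilibrium.
\end{lemma}

\begin{Proof}
Under the moves of Lemma \ref{moves} a ready player stays ready. So these moves lead from a $k$-position to a $k$-position or a $(k+1)$-position. After $M+N$ moves the players of $X_1$ are in their third seats, the other humans are in their new seats, and no move remains. The only improvement in the $0$-position uses the new seat of $z_1$.

In the $0$-position, $z_1$ and the players of $Y_1$ get $1/4$. Everyone else has an occupied parent and an occupied heavy child or lure. In the final position the players of $X_1$ get $3\gamma$. The players of $Y_1$ have lost their parents and get $\gamma$. No other player has an occupied heavy child or lure, so each gets at most $2.5\gamma$.
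\end{Proof}

\section{The four paradoxes}\label{four}

We now prove the first part of Theorem \ref{main}.

\subsection{Choosing parameters}

Take $\gamma=\min(\varepsilon/4,1/100)$, and $\eta\leqslant\gamma/(5L)$ with $1/\eta$ an integer. We apply Theorem \ref{real} to four plans: the cascade and three simpler plans described below. W.h.p.\ all four are realised in $R(n,p,q)$.

In a realisation, the actual payoff of a seat differs from the nominal one by at most $\gamma/5$. So in a clear position all comparisons between the current strategy and the other seats or refusal come out as in the nominal game. All actual payoffs are non-negative, so no other product is an improvement. Thus \emph{in a clear position the improvements in the network are exactly the improvements in the nominal game.} This remains true after a seat is opened or closed, which is an expansion or a contraction of the network.

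It is therefore enough to examine the nominal games, for an arbitrary proper wiring. Parents, values, and heavy and light children have the same meaning as in Section \ref{cascade}. Spirits always have value $\gamma$.

\subsection{A vulnerable network}

\begin{Proof}
Take the cascade in its $0$-position, and offer $z_1$ the product of his new seat. By Lemma \ref{ends}, every improvement path ends in the same equilibrium. Since $z_1$ does not use the offered product there, it is also an equilibrium of the original network. Every actual payoff falls from at least $1/4-\gamma/5>1/5$ to at most $3.2\gamma<\varepsilon$.
\end{Proof}

\subsection{A fragile network}

\begin{Proof}
As in the examples of \cite{SA,AMS}, we use an odd cycle. Let $M=\lfloor n/5\rfloor$. Take a chain $z_1,\dots,z_M$ and four groups of $M$ spirits. The remaining players have no seats and always refuse. Each $z_i$ has a \emph{back} seat of value $\gamma$ and a \emph{front} seat of value $2\gamma$. A chain link joins the front seat of $z_i$ to the back seat of $z_{i+1}$. The back seat receives $1/2$ from it, and the front seat receives $\gamma/40$.

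Two rounds make the back seats light children of the first group of spirits, and the front seats light children of the second. Two more rounds pair the first group with the third and the second with the fourth. In the last round the only guest is the back seat of $z_1$, the hosts are the front seats of the players $z_j$ with odd $j\geqslant3$, and the weights are those of a chain link. Clubs have at most $9$ seats, and (P2) is immediate.

The last link closes a cycle $z_1,\dots,z_j$ of odd length. When the spirits are seated, a front seat pays between $2\gamma$ and $2.5\gamma$. A back seat pays $1/2+\gamma$ if the predecessor of its owner is in the front seat, and $\gamma$ otherwise. So all positions with seated spirits are clear, and the spirits never leave. If $z_1$ has both seats open, none of these positions is an equilibrium, because front and back seats would have to alternate around the odd cycle.

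Let the back seat of $z_1$ be closed. Put the odd-numbered players in their front seats and the even-numbered ones in their back seats. This is an equilibrium. After the closed seat is opened, every improvement path is infinite.
\end{Proof}

\subsection{An ineffective network}

\begin{Proof}
Write $n=3N+1+e$ with $N$ even and $0\leqslant e\leqslant5$. Take $N$ spirits, $e$ extras and a chain $z_0,\dots,z_{2N}$. Each $z_i$ has a new seat, and each except $z_{2N}$ has an old seat. All seats are open.

For odd $i$, the chain makes the old seat of $z_{i-1}$ a child of the old seat of $z_i$; this child gives its parent $2\gamma$. It also makes the new seat of $z_{i+1}$ a heavy child of the new seat of $z_i$. In round 1 the old seats of the odd-numbered players become light children of the spirits. In round 2 their new seats become heavy children of the spirits. Round 3 pairs the spirits. Then, one at a time, the extras and the new seat of $z_0$ become light children of new seats of odd-numbered players. Clubs have at most $16$ seats, and (P2) is immediate.

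Old seats have value $\gamma$. New seats of odd-numbered players have value $2\gamma$. The other new seats and the extras have value $1/4$.

Initially the spirits are seated and all old seats are occupied, while $z_{2N}$ and the extras refuse. An odd-numbered player gets $3\gamma$, and his new seat would pay $2\gamma$. Every other vacant seat has no occupied neighbour. So this is an equilibrium, with all payoffs at most $3\gamma$.

Close the old seat of $z_0$, so that he refuses. Now $z_1,\dots,z_{2N}$ move to their new seats in this order. Indeed, the move of a predecessor lowers the payoff of an odd-numbered player to $\gamma$, and raises the payoff of the new seat of an even-numbered player to $1/4$. Until then their comparisons are the initial ones. The extras and $z_0$ take their remaining seats at some time after the parents are occupied. Nobody moves back, since an abandoned old seat pays at most $\gamma$. All these positions are clear.

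In the final position every spirit and every odd-numbered player has an occupied heavy child, and the others get $1/4$. The old seat of $z_0$ has lost its parent, so this is an equilibrium of the original network too. Every actual payoff rises from less than $\varepsilon$ to more than $1/5$.
\end{Proof}

\subsection{An unsafe network}

\begin{Proof}
Take the plan of the fragile network with all seats open. Give $z_1$ a third seat of value $0.6$, which becomes a light child of a spirit in one more round. Seat the spirits, and put $z_1$ in his third seat, the even-numbered players in their front seats and the other odd-numbered players in their back seats. This is a clear equilibrium. After the third seat is closed we have the odd cycle considered above, and every improvement path is infinite.
\end{Proof}

\section{Networks with few products}\label{few}

The second part of Theorem \ref{main} follows from the next lemma. The player it provides gets $0$ in every equilibrium of the network, of its expansions and of its contractions. So none of these equilibria is strictly better than another for all players.

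\begin{lemma}
\emph{(on an idle player)}
Let $d\geqslant C\log n$ with $C$ large, and $q\leqslant\frac1{20}d\log n$. Then w.h.p.\ there is a player who refuses in every position with non-negative payoffs, even if all products are made available to everybody.
\end{lemma}

\begin{Proof}
Fix a weighted graph satisfying \eqref{typical}, and write $\omega_i(U)=\sum_{j\in U}\omega_{ij}$. For a product $t$ put $U_0=V$ and
\[
U_{k+1}=\{i\in U_k:\ \theta(i,t)\leqslant\omega_i(U_k)\}.
\]
Say that a player \emph{survives} if he lies in every $U_k$. By induction on $k$, all users of $t$ in a position with non-negative payoffs survive. So it suffices to find a player who survives for no product. Call such a player \emph{idle}.

We use the live-edge argument of \cite{KKT}. Let each player $i$ independently point to $j$ with probability $\omega_{ij}/d$, and to nobody with the remaining probability. Start again from $U_0=V$, and let $U_{k+1}$ consist of the players of $U_k$ who point into $U_k$. In both processes, given $U_0,\dots,U_k$, the players $i\in U_k$ stay independently with probabilities $\omega_i(U_k)/\omega_i(U_{k-1})$, where the denominator is $d$ for $k=0$. So the processes have the same law. In the second one, $x$ survives exactly when the walk from $x$ along the pointers enters a cycle.

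By \eqref{typical}, this walk visits exactly $j$ players and then returns to one of them with probability at most $0.6^{j-1}(j-1)/d$. Summing over $j$, the probability $a_x$ that $x$ survives is at most $4/d$.

For $y\neq x$, let $b_{xy}$ be the probability that both survive and their walks meet. Given a walk from $x$ with $j$ players, the expected number of players whose walks meet it is at most $j\sum_{k\geqslant0}0.6^k=2.5j$, by the last inequality of \eqref{typical}. Hence
\[
\sum_yb_{xy}\leqslant\frac{2.5}d\sum_j j(j-1)\,0.6^{j-1}\leqslant\frac{47}d .
\]
Both players survive with disjoint walks with probability at most $a_xa_y$. So neither survives with probability at most
\[
(1-a_x)(1-a_y)+b_{xy}\leqslant(1-a_x)(1-a_y)(1+2b_{xy}).
\]

The products are independent. Thus $x$ is idle with probability
\[
f_x=(1-a_x)^q\geqslant e^{-5q/d}\geqslant n^{-1/4}.
\]
For each $x$, all but at most $\sqrt n$ players $y\neq x$ have $b_{xy}\leqslant47/(d\sqrt n)$. For these $y$ we have $qb_{xy}=o(1)$, so both players are idle with probability at most $(1+o(1))f_xf_y$. The number $Z$ of idle players therefore satisfies
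\[
\mathbb EZ\geqslant n^{3/4},\qquad
\mathbb EZ^2\leqslant(1+\sqrt n)\,\mathbb EZ+(1+o(1))(\mathbb EZ)^2 .
\]
By Chebyshev's inequality, $Z>0$ w.h.p.
\end{Proof}

\end{document}
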